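# On the Best Rate of Convex Local SGD with an Arbitrary Server Under Third-Order Smoothness and Hessian Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

In many versions of Local SGD the clients run plain SGD, while the server is free to process their averaged update in any way. We ask how fast such a method can be on heterogeneous data. Let the global function be convex, with an $H$-Lipschitz Hessian and a minimizer of norm at most $B$. Let the $M\ge2$ clients be $L$-smooth, with Hessian dissimilarity $\delta_h$, gradient dissimilarity $\zeta_\star$ at the optimum, and noise variance $\sigma^2$. In each of $R$ rounds they take $K$ steps of a size in $[0,1/L]$. For $H,\sigma>0$ and $R$ above an explicit threshold, we show that the min-max error is, up to logarithmic factors,

$$\frac{\lambda B^2}{R^2}+\min\Big\{\frac{\sigma B}{\sqrt{MKR}},LB^2\Big\},\qquad \lambda=\min\Big\{L,\ \frac LK+\delta_h+\sqrt{H\big(\zeta_\star+\sigma/\sqrt K+\delta_hB\big)}\Big\}.$$

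If every client is convex, the same holds with $\delta_hB$ deleted, past a larger threshold. The upper bound needs no control variates and no client state. The lower bound holds for every randomized server.

## 1. Introduction

Communication is often the main cost of training a model on data held by many clients. Local SGD, or Federated Averaging, reduces this cost by letting each client take several steps between synchronizations [13, 21]. On heterogeneous data these steps drift apart and bias the average. One remedy is to correct the clients' gradients with control variates [7]. Another is to leave the clients unchanged and use a better optimizer on the server [5, 20]. We study how much the second remedy can achieve.

**Related Work.** Zindari, Luo and Stich [26] proposed that third-order smoothness and Hessian similarity together explain the benefit of local steps. Their main rate needs a uniform bound $\bar\zeta$ on the gradient dissimilarity. They asked when local steps help under the weaker $\zeta_\star$ assumption, and when they beat mini-batch SGD.

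Later work sharpened the analysis of plain averaging [11, 17, 18, 19]. For convex objectives, Patel et al. [17] obtained the drift terms $(\delta_h\bar\zeta B^3/R)^{1/2}$ and $(H\bar\zeta^2B^5/R^2)^{1/3}$. Rates under $\zeta_\star$ and $\delta_h$ were given in [19] for the strongly convex case and in [18] for the convex case. The drift terms in [18] decay as $R^{-1/2}$ or $R^{-2/3}$, and are nearly tight without third-order smoothness.

Acceleration has been analyzed for homogeneous data, both on the clients [25] and on the server [8]. For heterogeneous data, local steps are known to trade bias for conditioning [4, 22]. Richardson–Romberg extrapolation cancels the leading term of that bias [12].

Methods that correct the local gradients reach $\mathcal O(\delta_hB^2/R^2)$, given exact gradients and enough local work [9], and this is optimal [2]. For homogeneous data, Woodworth et al. [23] proved a lower bound for zero-respecting algorithms that contains the term $\sqrt{H\sigma}B^2/(K^{1/4}R^2)$.

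**Our contribution.** We treat a convex global function under the $\zeta_\star$ assumption, with local step sizes at most $1/L$.

- We construct a server for which every drift term decays at least as fast as $R^{-2}$, up to logarithms (Theorem 1). It sees only averaged updates and needs at least polylogarithmically many rounds.
- We prove a lower bound for all servers, for $H,\sigma>0$ and $R\ge HB/\lambda$ (Theorem 2). Its term $\sqrt{H\zeta_\star}$ is present even when all clients have identical Hessians, so it separates every server from control variates.
- Past an explicit number of rounds the two bounds match up to logarithms (Corollary 3). In that range they answer the questions of [26] for Local SGD with the best possible server.

## 2. Setting

We consider the problem

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1M\sum_{m=1}^Mf_m(x)\Big].\tag{1}$$

In each round the server broadcasts a point $x$ and a step size $\eta\in[0,1/L]$. Client $m$ sets $x^m_0=x$ and runs

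$$x^m_{k+1}=x^m_k-\eta g^m_k,\qquad k=0,\dots,K-1,\tag{2}$$

where $g^m_k$ is a stochastic gradient of $f_m$ at $x^m_k$. The server receives only $\bar g=\frac1{MK}\sum_{m,k}g_k^m$, from which it can form the averaged model $x-\eta K\bar g$. As in [24], the choice $\eta=0$ gives a mini-batch round.

A *server* is any rule, possibly randomized, that chooses $(x,\eta)$ from the past and outputs a point $\hat x$ after $R$ rounds. It knows the parameters below. Matrix norms are operator norms.

**Assumption 1 (Smoothness and Convexity)** *Each $f_m$ is twice continuously differentiable with $\|\nabla^2f_m\|\le L$. The function $f$ is convex and has a minimizer $x^\star$ with $\|x^\star\|\le B$.*

**Assumption 2 (Lipschitz Hessian)** *For all $x,y$, we have $\|\nabla^2f(x)-\nabla^2f(y)\|\le H\|x-y\|$.*

As in [26], convexity and third-order smoothness are required only of the global function.

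**Assumption 3 (Bounded Noise Variance)** *Each stochastic gradient uses fresh independent randomness, is unbiased, and has variance at most $\sigma^2$.*

As in [23], a stochastic gradient need not be the gradient of a sample loss.

**Assumption 4 (Gradient Similarity at Optimum)** *For all $m$, we have $\|\nabla f_m(x^\star)\|\le\zeta_\star$.*

**Assumption 5 (Hessian Similarity)** *For all $m$ and $x$, we have $\|\nabla^2f_m(x)-\nabla^2f(x)\|\le\delta_h$.*

We may assume $\delta_h\le2L$. The Frobenius-norm conditions of [26] imply Assumptions 2 and 5, so our upper bound covers them. Our lower bound is for the operator norm.

## 3. Convergence Rates

We treat two classes at once. The *general class* consists of the problems satisfying Assumptions 1–5. In the *convex-client class*, every $f_m$ is also convex. Define

$$\nu:=\begin{cases}\zeta_\star+\sigma/\sqrt K+\delta_hB&\text{(general class)},\\ \zeta_\star+\sigma/\sqrt K&\text{(convex-client class)},\end{cases}\qquad \lambda:=\min\Big\{L,\frac LK+\delta_h+\sqrt{H\nu}\Big\}.\tag{3}$$

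Two extreme cases explain this definition.

**A quadratic global function with identical Hessians:** The drifts of the clients cancel exactly in the average. A round acts like $K$ gradient steps on $f$, however large $\zeta_\star$ is. This gives $\lambda=L/K$.

**A non-quadratic global function with identical Hessians:** In a round of length $\tau=\eta K$, a client drifts a distance of about $\tau\zeta_\star$. Over that distance the Hessian can change by $H\tau\zeta_\star$. The round responds to curvature of order $1/\tau$, so it reflects the curvature at the broadcast point only while $1/\tau\gtrsim\sqrt{H\zeta_\star}$.

We now state the upper bound. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1** *Let $\ell=\lceil\log_2(16KR)\rceil$ and $R\ge C\ell^3$. For either class there is a deterministic server such that, on every problem in the class,*

$$\mathbb E\big[f(\hat x)-f(x^\star)\big]\le C\ell^{11}\Big(\frac{\lambda B^2}{R^2}+\frac{\sigma B}{\sqrt{MKR}}+\varphi(H)\Big).\tag{4}$$

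*Here $\varphi(H)=HB^3/R^3$ for the general class, and $\varphi(H)=HB^3/R^3+(LH^2B^8)^{1/3}/R^{7/3}$ for the convex-client class.*

The server uses local steps only as a preconditioner. It measures a residual with mini-batch rounds, which have no drift. It then displaces the model along this residual, far enough to dominate the drift but not so far that the Hessian changes much. A few rounds of Local SGD filter the displacement, and the server scales the result back down. The drift thus becomes a small *relative* error, which iteration removes.

The outer loop is an accelerated proximal extragradient method [14], with geometric weights as in ball acceleration [3]. The filter halves its step size repeatedly, as in step decay [6].

**Theorem 2** *Let $M\ge2$, $H>0$, $\sigma>0$ and $R\ge R_0:=HB/\lambda$. Put $P=2MKR(1+LB/\sigma)(1+L/(HB))$. For either class and every server, there is a problem in the class, of sufficiently large dimension, with*

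$$\mathbb E\big[f(\hat x)-f(x^\star)\big]\ge c\Big(\frac{\lambda B^2}{R^2\log^2P}+\min\Big\{\frac{\sigma B}{\sqrt{MKR}},LB^2\Big\}\Big).\tag{5}$$

*This holds even if the server sees every stochastic gradient at the end of each round, and gives each client its own starting point and its own schedule of step sizes in $[0,1/L]$.*

The hard function hides a chain of directions near a hyperplane. Wherever a client starts, its drift carries it away from the hyperplane before it can uncover more than logarithmically many of them.

**Corollary 3 (Min-max rate)** *Assume the conditions of Theorems 1 and 2. For the convex-client class, also assume $R\ge R_0^2L/\lambda$. Up to powers of $\log P$, the smallest worst-case expected error of any server is*

$$\frac{\lambda B^2}{R^2}+\min\Big\{\frac{\sigma B}{\sqrt{MKR}},LB^2\Big\}.\tag{6}$$

Indeed, these conditions give $\varphi(H)\le2\lambda B^2/R^2$, and the output $\hat x=0$ has error at most $LB^2/2$.

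Accelerated mini-batch SGD has error $\mathcal O(LB^2/R^2+\sigma B/\sqrt{MKR})$ [10]. In the range of Corollary 3, and up to logarithms, local steps therefore improve its first term exactly when

$$K\gg1,\qquad\delta_h\ll L,\qquad H\nu\ll L^2.$$

The last condition does not arise with control variates. Take $\delta_h=0$, $\sigma>0$ and $H=L^2/\zeta_\star$. For every $K$ and every $R\ge LB/\zeta_\star$, each server has worst-case error at least $cLB^2/(R\log P)^2$. However, $\nabla f-\nabla f_1$ is a constant vector here. A client that is told a one-round estimate of it can run corrected projected SGD, and reaches $\mathcal O(LB^2/K+\sigma B/\sqrt K)$ in the second round.

**Corollary 4 (Strong convexity, exact gradients)** *In the general class, let $f$ be $\mu$-strongly convex, $\sigma=0$ and $\epsilon\le B/2$. A server finds $\hat x$ with $\|\hat x-x^\star\|\le\epsilon$ in*

$$\tilde{\mathcal O}\Big(\big(1+\sqrt{\lambda/\mu}\big)\log\frac B\epsilon+\Big(\frac{HB}\mu\Big)^{1/3}\Big)$$

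*rounds, where $\tilde{\mathcal O}$ hides powers of $\log(2+K+\lambda/\mu+HB/\mu)$.*

With $\sigma=0$ the bound (4) is deterministic. Hence $\tilde{\mathcal O}(1+\sqrt{\lambda/\mu}+(HB/\mu)^{1/3})$ rounds give $\|\hat x-x^\star\|\le B/2$. Restarting with $B$ halved proves the corollary.

The condition $H,\sigma>0$ cannot simply be dropped from Theorem 2. Suppose all clients hold $\frac12x^\top Ax-b^\top x$ and gradients are exact. Then $K$ mini-batch rounds yield $b,Ab,\dots,A^{K-1}b$. Horner's rule in $(I-A/L)^K$ yields $p(A)b$, for any polynomial $p$ of degree less than $Kn$, in $n$ more rounds. For $R\ge2K$ this simulates Nesterov's method with error $\mathcal O(LB^2/(KR)^2)$.

## 4. Conclusion

For a convex global function and uncorrected local steps of size at most $1/L$, the best server replaces the smoothness constant $L$ of accelerated mini-batch SGD by $\lambda$. We proved this up to logarithms, for $H,\sigma>0$ and past the thresholds of Corollary 3. We have not determined the rate below those thresholds or for larger local step sizes. Our server also needs the problem parameters and has large constants, so a practical version remains to be found.

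## Appendix A. Proofs

Table 1: Symbols used in the upper bound.

| Symbol | Usage |
|---|---|
| $s$ | $\sigma/\sqrt{MK}$, the noise level of a mini-batch round |
| $\ell$ | $\lceil\log_2(16KR)\rceil$ |
| $D(x)$ | $\big(\frac1M\sum_m\Vert\nabla f_m(x)\Vert^2\big)^{1/2}$ |
| $\Lambda$ | Proximal parameter |
| $G$ | Amplitude of a probe |

We begin with four lemmas.

**Lemma 5** *For all $x,w$ and $\gamma\in[0,1/L]$:*

1. *$\|\nabla f(x+w)-\nabla f(x)-\nabla^2f(x)w\|\le\frac H2\|w\|^2$, and $\nabla f_m-\nabla f$ is $\delta_h$-Lipschitz.*
2. *$\|w-\gamma(\nabla f(x+w)-\nabla f(x))\|\le\|w\|$.*
3. *$D(x)\le\|\nabla f(x)\|+\zeta_\star+\delta_h\|x-x^\star\|$.*
4. *If the clients are convex, $D(x)\le\zeta_\star+(2L\|\nabla f(x)\|\,\|x-x^\star\|)^{1/2}$.*

**Proof** Items 1 and 2 follow by integrating Hessians along a segment, and item 3 follows from item 1. For item 4, co-coercivity of each $\nabla f_m$ gives

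$$\frac1M\sum_m\|\nabla f_m(x)-\nabla f_m(x^\star)\|^2\le2L\big(f(x)-f(x^\star)\big)\le2L\|\nabla f(x)\|\,\|x-x^\star\|.\qquad■$$

**Lemma 6 (Median trick [15])** *From $n$ mini-batch rounds at $x$, the server can estimate $\nabla f(x)$ to within $9s$ with probability at least $1-\exp(-cn)$.*

**Proof** Each estimate is within $3s$ of $\nabla f(x)$ with probability at least $8/9$. By Hoeffding's inequality, more than half of them are, with the stated probability. In that event some estimate is within $6s$ of more than half of the estimates, and any such estimate is within $9s$ of $\nabla f(x)$. ■

**The probe.** Fix a point $x$, a unit vector $u$, and numbers $G>0$ and $\Lambda\ge L/K$. Put $J=\lceil\log_2(8K)\rceil$, $\tau_j=2^{-j}/\Lambda$ and $w_0=0$. For $j=0,\dots,J$, broadcast

$$x+w_j+\tau_jGu\quad\text{with step size }\tau_j/K,$$

and let $x+w_{j+1}$ be the averaged model. The probe returns $w=w_{J+1}$ and uses $J+1\le\ell$ rounds.

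**Lemma 7** *Suppose $\Lambda\ge4\delta_h$ and $D(x)+\sigma/\sqrt K\le G$. Let $A=\nabla^2f(x)$. There is a symmetric matrix $S$, depending only on $A,\Lambda,K$, with $\frac1{16}I\preceq S\preceq4I$ and*

$$\mathbb E\|(A+\Lambda I)w-GSu\|\le2\ell\Big(\|\nabla f(x)\|+s+\frac{8\delta_hG}\Lambda+\frac{32HG^2}{\Lambda^2}\Big).\tag{7}$$

**Proof** Number all local steps of the probe consecutively, and let $\gamma_n$ be their step sizes. Let $v^m$ be the displacement of client $m$ from $x$. We decompose

$$\nabla f_m(x+v^m)=\big[\nabla f(x+v^m)-\nabla f(x)\big]+\nabla f_m(x)+e^m,\qquad\|e^m\|\le\delta_h\|v^m\|.\tag{8}$$

*Displacements.* Let $V^2=\mathbb E\frac1M\sum_m\|v^m\|^2$. By (8), Lemma 5 and Minkowski's inequality, a step of size $\gamma$ gives

$$V_+^2\le\big((1+\gamma\delta_h)V+\gamma D(x)\big)^2+\gamma^2\sigma^2.$$

Averaging does not increase $V$, and the shift at the start of round $j$ adds at most $\tau_jG$. We have $\sum_n\gamma_n=\sum_j\tau_j\le2/\Lambda$ and $\sum_n\gamma_n^2\le4/(K\Lambda^2)$. By induction, at all times,

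$$V\le\exp(2\delta_h/\Lambda)\Big(\frac{2(D(x)+G)}\Lambda+\frac{2\sigma}{\Lambda\sqrt K}\Big)\le\frac{8G}\Lambda.$$

*The averaged recursion.* Averaging (8) shows that the mean displacement evolves as $\bar v\mapsto(I-\gamma_nA)\bar v-\gamma_n(b_n+\xi_n)$. The $\xi_n$ are martingale differences with $\mathbb E\|\xi_n\|^2\le\sigma^2/M$, and

$$\mathbb E\|b_n\|\le\|\nabla f(x)\|+\frac{8\delta_hG}\Lambda+\frac{32HG^2}{\Lambda^2}.$$

Define

$$p(a)=\sum_{j=0}^J\tau_j\prod_{i=j}^J\Big(1-\frac{\tau_ia}K\Big)^K,\qquad S=(A+\Lambda I)p(A),\qquad E_n=\gamma_n(A+\Lambda I)\prod_{i>n}(I-\gamma_iA).$$

Unrolling the recursion gives

$$(A+\Lambda I)w-GSu=-\sum_nE_n(b_n+\xi_n).$$

We claim that $\|E_n\|\le2/K$. A step in round $j<J$ is followed by all of round $j+1$. For an eigenvalue $a\in[0,L]$ of $A$, the corresponding eigenvalue of $E_n$ therefore lies between $0$ and $\frac{\tau_j}K(a+\Lambda)\exp(-a\tau_j/2)\le\frac2K$. For round $J$, the claim follows from $\tau_J(L+\Lambda)\le\frac14$.

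There are at most $\ell K$ steps. The $b_n$ thus contribute at most $2\ell\max_n\mathbb E\|b_n\|$, and the $\xi_n$ at most $2\sqrt\ell\,s$. This proves (7).

*The spectrum of $S$.* For $a\in[0,L]$,

$$p(a)\le\sum_j\tau_j\exp(-\tau_ja)\le2\int_0^{1/\Lambda}\exp(-ta)\,dt,$$

so $(a+\Lambda)p(a)\le4$. For the other direction, take the least $j$ with $\tau_j(a+\Lambda)\le\frac14$. Then $1\le j\le J$ and $\tau_j(a+\Lambda)>\frac18$. The $j$th product in $p(a)$ is at least $1-2\tau_ja\ge\frac12$. Hence $(a+\Lambda)p(a)\ge\frac1{16}$. ■

**Lemma 8** *Fix points $x^\circ,y$ and numbers $\Lambda\ge L/K$ and $\epsilon,G_0,G>0$. Put $\epsilon_0=\epsilon/513$ and $r(x)=\nabla f(x)+\Lambda(x-y)$. Suppose that:*

- *(a) $\|\nabla f(x^\circ)\|+\Lambda\|x^\circ-y\|\le G_0$;*
- *(b) $9s\le\epsilon_0\le G_0$ and $\log(G_0/\epsilon_0)=\mathcal O(\ell)$;*
- *(c) $\max\{G_0/G,\ \delta_h/\Lambda,\ HG/\Lambda^2\}\le2^{-14}/\ell$;*
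- *(d) $D(x)+\sigma/\sqrt K\le G$ whenever $\|x-x^\circ\|\le4G_0/\Lambda$ and $\|\nabla f(x)\|\le8G_0$.*

*Then in $\mathcal O(\ell^2)$ rounds the server finds $x$ with $\|r(x)\|\le\epsilon$, with probability at least $1-1/(KR^3)$.*

**Proof** The server keeps a point $x$, initially $x^\circ$, and an estimate $\hat r$ of $r(x)$. Every estimate comes from Lemma 6 with $n=\mathcal O(\ell)$. While $\|\hat r\|>512\epsilon_0$, and for at most $\mathcal O(\ell)$ trials, the server does the following:

1. Run the probe at $x$ with $u=\hat r/\|\hat r\|$.
2. Set $x'=x-\frac{\|\hat r\|}{4G}w$ and obtain an estimate $\hat r'$ of $r(x')$.
3. Replace $(x,\hat r)$ by $(x',\hat r')$ if $\|\hat r'\|\le(1-\frac1{256})\|\hat r\|$.

It then returns $x$. Call an estimate accurate if its error is at most $\epsilon_0$.

As long as all estimates have been accurate, $\|\hat r\|\le2G_0$ and $\|r(x)\|\le3G_0$. Since $r$ is $\Lambda$-strongly monotone, $\Lambda\|x-x^\circ\|\le4G_0$. It follows that $\|\nabla f(x)\|\le8G_0$. By (d), Lemma 7 applies. By (c), the right side of (7) is at most $98\cdot2^{-14}G\le G/128$.

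So, conditionally on the past, the norm in (7) is at most $G/64$ with probability at least $\frac12$. In that event $h=x'-x$ satisfies

$$\big\|(A+\Lambda I)h+\tfrac14S\hat r\big\|\le\frac{\|\hat r\|}{256},\qquad\frac H2\|h\|^2\le\frac{H\|\hat r\|^2}{\Lambda^2}\le\frac{\|\hat r\|}{256}.$$

We have $\|I-S/4\|\le1-\frac1{64}$. By Lemma 5, an accurate $\hat r'$ therefore obeys

$$\|\hat r'\|\le2\epsilon_0+\Big(1-\frac1{128}\Big)\|\hat r\|\le\Big(1-\frac1{256}\Big)\|\hat r\|,$$

and the trial is accepted.

After at most $\lceil256\log(2G_0/\epsilon_0)\rceil=\mathcal O(\ell)$ acceptances, the loop ends with $\|r(x)\|\le513\epsilon_0$. Hoeffding's inequality for the trials and a union bound for the estimates give the stated probability. ■

### A.1. Proof of Theorem 1

**Proof** If $\lambda=L$, use mini-batch rounds and the accelerated method of [10], whose error is $\mathcal O(LB^2/R^2+sB/\sqrt R)$. From now on $\lambda=L/K+\delta_h+\sqrt{H\nu}$.

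**Parameters.** Let $\iota=1$ for the convex-client class and $\iota=0$ otherwise. For large absolute constants $C_1,C_2$, set

$$\alpha=\frac{C_1\ell^3}R,\qquad T=\Big\lceil\frac1\alpha\log\frac K{\alpha^2}\Big\rceil,$$

$$\Lambda=C_2\ell^2\Big(\lambda+\alpha HB+\iota(\alpha LH^2B^2)^{1/3}\Big)+\frac{C_2s}{\alpha^{3/2}B},$$

$$\epsilon=\alpha^{3/2}\Lambda B,\qquad\rho=25\cdot2^{14}\ell\alpha B+\frac{4\nu}\Lambda+40\iota B\sqrt{\frac{\alpha L}\Lambda}.$$

The condition on $R$ gives $\alpha\le\frac1{100}$. For large $C_2$,

$$9s\le\epsilon/513,\qquad\max\{\delta_h,H\rho\}\le2^{-14}\Lambda/\ell.\tag{9}$$

Put $\Lambda_t=(1-\alpha)^{t-T}\Lambda$, $W_t=1/(2\alpha^2\Lambda_t)$ and $a_t=\alpha W_t$. Then $W_t=W_{t-1}+a_t$ and $\Lambda_0\ge L/\alpha^2$.

**The server.** Start from $x_0=z_0=0$. For $t=1,\dots,T$:

1. Set $y_t=(1-\alpha)x_{t-1}+\alpha z_{t-1}$.
2. Compute $x_t$ by Lemma 8, with $x^\circ=x_{t-1}$, $y=y_t$, proximal parameter $\Lambda_t$, tolerance $\epsilon$, $G_0=25\alpha\Lambda_tB$ and $G=\rho\Lambda_t$.
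3. If $\|x_t-y_t\|>9\alpha B$, stop and output $x_{t-1}$.
4. Obtain $g_t=\nabla f(x_t)+\xi_t$ from a fresh mini-batch round. Let $z_t$ be the projection of $z_{t-1}-a_tg_t$ onto $\{\|z\|\le B\}$.

If the server never stops early, it outputs $x_T$. It uses $\mathcal O(T\ell^2)=\mathcal O(\ell^3/\alpha)$ rounds, which is at most $R$ for large $C_1$. By step 3, the output always has norm at most $10B$.

Say that step 2 *fails* if its result violates

$$\|\nabla f(x_t)+\Lambda_t(x_t-y_t)\|\le\epsilon.\tag{10}$$

Let $n$ be the number of iterations completed before the first failure or stop.

**Lemma 8 applies.** We claim that, for $t\le n$,

$$\|x_t-x^\star\|\le3B,\qquad\|\nabla f(x_t)\|\le10\alpha\Lambda_tB.\tag{11}$$

Both bounds hold at $t=0$. For the induction step, note that $\epsilon\le\alpha\Lambda_tB$. Since $\langle\nabla f(x_t),x_t-x^\star\rangle\ge0$, inequality (10) gives

$$\|x_t-x^\star\|\le\|y_t-x^\star\|+\epsilon/\Lambda_t\le3(1-\alpha)B+2\alpha B+\alpha B=3B.$$

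The gradient bound follows from (10) and step 3.

Now assume (11) at time $t-1$. Then $\|x_{t-1}-y_t\|\le5\alpha B$, and $\Lambda_{t-1}\le2\Lambda_t$ gives (a). Conditions (b) and (c) follow from (9), the definition of $\rho$, and $\log(\Lambda_0/\Lambda)=\mathcal O(\ell)$.

A point $x$ as in (d) has $\|x-x^\star\|\le4B$. By Lemma 5, $D(x)+\sigma/\sqrt K$ is at most $8G_0+4\nu$ in the general class. It is at most $\nu+40B\sqrt{\alpha L\Lambda_t}$ in the convex-client class. In each case it is at most $\rho\Lambda_t$, which is (d).

Hence the probability of any failure is at most $1/(KR^2)$.

**The potential.** Let $\Delta_t=f(x_t)-f(x^\star)$ and $\Phi_t=W_t\Delta_t+\frac12\|z_t-x^\star\|^2$. Fix $1\le t\le n$ and write $v=\nabla f(x_t)$. Convexity and the projection step give

$$W_t\Delta_t-W_{t-1}\Delta_{t-1}\le W_t\langle v,x_t-y_t\rangle+a_t\langle v,z_{t-1}-x^\star\rangle,$$

$$\tfrac12\|z_t-x^\star\|^2-\tfrac12\|z_{t-1}-x^\star\|^2\le-a_t\langle g_t,z_{t-1}-x^\star\rangle+a_t^2\big(\|v\|^2+\|\xi_t\|^2\big).$$

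Squaring (10) and using $a_t^2=W_t/(2\Lambda_t)$ gives $W_t\langle v,x_t-y_t\rangle\le a_t^2(\epsilon^2-\|v\|^2)$. Therefore

$$\Phi_t\le\Phi_{t-1}+a_t^2\epsilon^2+a_t\langle\xi_t,x^\star-z_{t-1}\rangle+a_t^2\|\xi_t\|^2.$$

We have $\Phi_0\le\frac34B^2$ and $\epsilon^2\sum_ta_t^2\le\epsilon^2a_T^2/\alpha=\frac14B^2$. Summing, and using $X\le B^2+X^2/B^2$ for the sum of inner products, we get

$$W_t\Delta_t\le2B^2+Y_t,\qquad Y_t:=\frac1{B^2}\Big(\sum_{i\le t}a_i\langle\xi_i,x^\star-z_{i-1}\rangle\Big)^2+\sum_{i\le t}a_i^2\|\xi_i\|^2.\tag{12}$$

The event $\{n\ge t\}$ is determined before $\xi_t$ is drawn. On it, $Y_t-Y_{t-1}$ has conditional mean at most $5a_t^2s^2$. Since $Y_t\ge0$ and $W_t$ increases,

$$\mathbb E\frac{Y_n}{W_n}\le\sum_{t=1}^T\frac{5a_t^2s^2}{W_t}\le\frac{5s^2}{2\alpha\Lambda}\le\alpha^2\Lambda B^2.\tag{13}$$

**Early stopping.** Suppose the server stops at $t=n+1$ with no failure. Put $h=\|x_t-y_t\|>9\alpha B$. Convexity and (10) give

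$$\Delta_n\ge\langle\nabla f(x_t),x_n-x_t\rangle\ge\Lambda_t\big[h(h-5\alpha B)-\alpha B(h+5\alpha B)\big]\ge22\alpha^2\Lambda_tB^2.$$

Thus $W_n\Delta_n\ge4B^2$, and (12) implies $W_n\Delta_n\le2Y_n$.

So if no failure occurs, the error is at most $2B^2/W_T+2Y_n/W_n$, whether or not the server stops early. After a failure it is at most $\frac L2(11B)^2$. By (13),

$$\mathbb E\big[f(\hat x)-f(x^\star)\big]\le6\alpha^2\Lambda B^2+\frac{61LB^2}{KR^2}.$$

Substituting $\alpha$ and $\Lambda$ gives (4). ■

### A.2. Proof of Theorem 2

Auxiliary symbols are redefined in this section. We use Nesterov's chain [16], the parity splitting of [2], and the random rotations and Bernoulli oracles of [1, 23]. The noise mechanism in Case 5 is that of [23]. The drift mechanism in Cases 3 and 4 produces the new terms.

**Proof** It suffices to prove each term of (5) separately.

**The statistical term.** Let all clients hold $\frac a2(x_1\mp B)^2$, where $a=\min\{L,\sigma/(2B\sqrt{MKR})\}$. Add $\mathcal N(0,\sigma^2)$ noise to the first coordinate of the gradient. The two transcripts have Kullback–Leibler divergence at most $2MKRa^2B^2/\sigma^2\le\frac12$. By Pinsker's inequality, on one of the two problems $\hat x_1$ fails to have the right sign with probability at least $\frac14$. The expected error is then at least $aB^2/8$.

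**The hard functions.** For a small absolute constant $c_0$, set

$$r=\frac{9c_0\lambda}H,\qquad G=c_0\lambda r.$$

Then $9G/r^2=H$, and $R\ge R_0$ gives $r\ge9c_0B/R$. Let $w$ be an even integer chosen below, and put $N=2(R+1)w$ and $b=B/\sqrt N$.

Fix a unit vector $\mathbf e$. Let $U=(u_1,\dots,u_N)$ be a uniformly random orthonormal system in $\mathbf e^\perp$. For $x\in\mathbb R^d$ write $y=U^\top x$ and $z=\langle\mathbf e,x\rangle$, with the convention $y_0=b$. For link weights $\omega\in[\frac1{2K},\frac12]^N$, define

$$Q_\omega(y)=\sum_{i=1}^N\big[\omega_i(y_i-y_{i-1})^2-y_i^2\big],\qquad q_\omega(x)=\|x\|^2+Q_\omega(y),$$

$$\phi_\omega=\sqrt{r^2+q_\omega},\qquad F_\omega=G(\phi_\omega-r).$$

Let $x^\star=b\sum_iu_i$, which has norm $B$. Then $q_\omega(x)=\|\mathsf D(x-x^\star)\|^2$ for a linear map $\mathsf D$ with

$$\frac{\|v\|}{N\sqrt{2K}}\le\|\mathsf Dv\|\le\sqrt2\|v\|.$$

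The convex function $v\mapsto\sqrt{r^2+\|v\|^2}$ has first, second and third derivatives bounded by $1$, $1/r$ and $3/r^2$. Hence $F_\omega$ is convex, $\sqrt2G$-Lipschitz and $2c_0\lambda$-smooth, with an $H$-Lipschitz Hessian. Its minimum is $F_\omega(x^\star)=0$. We omit the subscript when all weights equal $\frac12$.

Choose numbers $v_m$ with $\sum_mv_m=0$ and $1\le|v_m|\le2$. Fix a smooth function $\chi$ that equals $0$ on $[0,\frac18]$ and $1$ on $[\frac14,\infty)$. Call link $i$ *slow* for client $m$ if $i+m$ is odd. By (3), at least one of the following cases applies. For the convex-client class, one other than Case 4 applies.

| Case | Quantity that is at least $\lambda/5$ | Client function $f_m$ |
|---|---|---|
| 1 | $L/K$ | $F$ |
| 2 | $\delta_h$ | $F_\omega$, with weight $\frac1{2K}$ on slow links and $\frac12$ elsewhere |
| 3 | $\sqrt{H\zeta_\star}$ | $F+2Gv_mz$ |
| 4 | $\sqrt{H\delta_hB}$ | $F+2Gv_mz\,\chi(\Vert x-x^\star\Vert/B)$ |
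| 5 | $(H\sigma/\sqrt K)^{1/2}$ | $F$ |

In Cases 3, 4 and 5, $G$ is at most $225c_0^2$ times $\zeta_\star$, $\delta_hB$ and $\sigma/\sqrt K$, respectively. For small $c_0$, Assumptions 1, 2, 4 and 5 follow from these facts:

- In Case 2, all clients are minimized at $x^\star$, and their Hessians lie between $0$ and $2c_0\lambda I$.
- In Case 3, the Hessians are identical and $\|\nabla f_m(x^\star)\|\le4G$.
- In Case 4, the added term vanishes near $x^\star$. Its Hessian has norm $\mathcal O(G/B)$, because $|z|\le B/4$ wherever $\chi$ is not locally constant.

Outside Case 2 we have $f=F$. Outside Case 4 all clients are convex.

**The oracle.** Set

$$p=\frac1{8MKR},\qquad\epsilon=\min\Big\{\frac B{4(r+B)},\frac{\sigma\sqrt p}{16G}\Big\},\qquad W=B+2K^2r,$$

$$\kappa=\frac{\epsilon}{\sqrt N\big((W+B)/r+N\sqrt{2K}\big)},\qquad\theta(x)=\kappa(W+\|x\|).$$

The lower bound on $\mathsf D$ gives, for all $x$ and $\omega$,

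$$\sqrt N\,\theta(x)\le\epsilon\,\phi_\omega(x).\tag{14}$$

Since $1/\kappa\le P^{\mathcal O(1)}w^{3/2}$, we can choose an even $w=\mathcal O(\log P)$ with $2^{w/2}\ge8K^2/\kappa$ and $2^w\ge16MR$. Put $\kappa'=\kappa/(8K^w)$.

For $1\le i\le N$, let $\hat y_i=y_i$ if $|y_i|>\theta(x)$, and $\hat y_i=0$ otherwise. Keep $\hat y_0=b$. With $\omega$ the weights of client $m$, define

$$\hat\phi=\sqrt{r^2+\|x\|^2+Q_\omega(\hat y)},\qquad\hat g=\frac G{\hat\phi}\Big(x+\tfrac12U\nabla Q_\omega(\hat y)\Big)+\nabla(f_m-F_\omega)(x).$$

Note that $\hat\phi\ge\sqrt{r^2+z^2}$. With $y$ in place of $\hat y$, the same formula gives $\nabla f_m(x)$.

By (14), $\|y-\hat y\|\le\epsilon\phi_\omega$. Since $\|\frac12\nabla^2Q_\omega\|\le1$, the vector in parentheses changes by at most $\epsilon\phi_\omega$ when $y$ is replaced by $\hat y$. The identity $\|y\|^2-\|\hat y\|^2=\|y-\hat y\|^2$ and the triangle inequality give $|\hat\phi-\phi_\omega|\le2\epsilon\phi_\omega$. As $\epsilon\le\frac14$, it follows that

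$$\|\hat g-\nabla f_m(x)\|\le8\epsilon G\le2G.$$

Let $\xi\sim\mathrm{Bernoulli}(p)$ and $\xi'\sim\mathrm{Bernoulli}(1/K)$ be independent. The oracle returns

$$\hat g+\frac\xi p(\nabla f_m-\hat g)\quad\text{in Cases 1–4},\qquad K\xi'\hat g+\frac\xi p(\nabla f_m-\hat g)\quad\text{in Case 5}.$$

It is unbiased. Its variance is at most $\sigma^2/4$, plus $16KG^2$ in Case 5. So Assumption 3 holds for small $c_0$.

Call a client's round *quiet* if all its $\xi$ vanish and fewer than $w$ of its $\xi'$ equal one. The probability that some round of some client is not quiet is at most $MKRp+MR/w!\le\frac14$.

**Progress in one round.** Call $x$ *$n$-blind* if $|\langle u_i,x\rangle|\le\kappa'\|x\|$ for all $i>n$.

*Claim.* Let $n\le Rw$. In a quiet round that starts at an $n$-blind point $x_0$, every iterate $x_k$ satisfies

$$\hat y_i=0\quad\text{for all }i\ge n+w.\tag{15}$$

Moreover, the returned gradients can be computed from $x_0$, the step sizes, the variables $\xi'$ and $u_1,\dots,u_{n+w}$ alone.

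First observe that (15) forces $\|x_k-x^\star\|>B/4$. Otherwise $\phi_\omega\le r+B$, so $\theta(x_k)\le b/2$ by (14). The last $N/2$ coordinates would then give $\|x_k-x^\star\|^2\ge B^2/8$, a contradiction. Thus, in Case 4 as in Case 3, the added gradient is $2Gv_m\mathbf e$ wherever (15) holds. The second part of the claim now follows from (15) and the formula for $\hat g$.

We prove (15) by induction on $k$, assuming it for all earlier iterates. Each earlier step has length at most $8G/L\le r$ in Cases 1–4, and at most $Kr$ in Case 5. So $\|x_k-x_0\|\le W/2$. With $X=W+\|x_0\|$, this gives

$$\theta(x_k)\ge\kappa X/2.\tag{16}$$

Let $\eta_j$ be the step sizes, and put $\beta_j=\eta_jG/\hat\phi(x_j)\le c_0\lambda/L\le1$.

*Case 5.* The client moves only when $\xi'=1$. After $h<w$ moves we have $|y_i|\le K^h\kappa'X$ for all $i>n+h$. Indeed, by (16) this bound makes $\hat y_i=0$ for $i>n+h$. The next move therefore multiplies each $y_i$ with $i>n+h+1$ by $1-K\beta_j$, which has absolute value at most $K$. This proves (15).

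*Cases 1–4.* Set $\omega_{N+1}=0$. Whether or not $\hat y_i=y_i$, the inequality $\omega_i+\omega_{i+1}\le1$ shows that step $j$ gives

$$|y_i^+|\le(1-\beta_j\omega_i-\beta_j\omega_{i+1})|y_i|+\beta_j\omega_i|y_{i-1}|+\beta_j\omega_{i+1}|y_{i+1}|.\tag{17}$$

Let $h_i=\max\{2^{-a(i)},\kappa'\}$, where $a(i)$ counts the slow links with index in $(n,i]$. Initially $|y_i|\le Xh_i$ for $0\le i\le N$. The sequence $h_i$ is nonincreasing. It drops only across slow links, and then by a factor of at most two.

Let $\bar\omega$ be the weight of a slow link. By (17), step $j$ multiplies $\max_i|y_i|/h_i$ by at most $1+\beta_j\bar\omega$. Hence at $x_k$,

$$|y_i|\le\exp(\Gamma)Xh_i,\qquad\Gamma=\bar\omega\sum_{j<k}\beta_j.\tag{18}$$

In Case 1, $\Gamma\le Kc_0\lambda/L\le1$. In Case 2, $\bar\omega=\frac1{2K}$ gives $\Gamma\le1$.

In Cases 3 and 4 the drift bounds $\Gamma$. We have

$$z_{j+1}=z_j-\beta_jz_j-2\eta_jGv_m,\qquad|\beta_jz_j|\le\eta_jG.$$

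So $z_j$ is monotone, with $\eta_jG\le|z_{j+1}-z_j|\le r$. Regardless of the starting point,

$$\sum_{j<k}\beta_j\le\sum_{j<k}\frac{|z_{j+1}-z_j|}{\sqrt{r^2+z_j^2}}\le2\int_{-Kr/2}^{Kr/2}\frac{dz}{\sqrt{r^2+z^2}}\le4\log(1+K).$$

In all four cases, therefore, $\exp(\Gamma)\le4K^2$. For $i\ge n+w$ we have $h_i\le\kappa/(8K^2)$. Now (18) and (16) give $|y_i|\le\theta(x_k)$, which proves the claim.

**All rounds.** Fix the server's randomness and a quiet outcome of all Bernoulli variables. Both are independent of $U$. Let $\mathcal E_t$ be the event that all starting points of round $t$ are $(t-1)w$-blind. Treat $\hat x$ as the starting point of round $R+1$.

By the claim, on $\mathcal E_1\cap\dots\cap\mathcal E_{t-1}$ the starting points of round $t$ agree with fixed functions of $u_1,\dots,u_{(t-1)w}$. Given these vectors, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d-N-1$. Chebyshev's inequality and a union bound show that some $\mathcal E_t$ fails with probability at most

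$$\frac{M(R+1)N}{\kappa'^2(d-N-1)}.$$

This is at most $\frac14$ for large $d$. So $\hat x$ is $Rw$-blind with probability at least $\frac12$.

**The error.** For such an output, write $q=q(\hat x)$. By (14),

$$|y_N|\le\frac{\epsilon(r+\sqrt q)}{\sqrt N}\le\frac b2+\frac{\sqrt q}4.$$

Cauchy–Schwarz gives $|b-y_N|\le\sqrt{2Nq}$. Together these yield $q\ge B^2/(16N^2)$.

In Case 2, the functions $q_\omega$ of the odd and even clients sum to at least $q$, and each is held by at least a third of the clients. So in every case,

$$f(\hat x)-f(x^\star)\ge\frac G3\Big(\sqrt{r^2+\frac{B^2}{32N^2}}-r\Big)\ge c\,\frac{\lambda B^2}{N^2}.$$

The last step uses $B/N\le r/(9c_0)$ and $G/r=c_0\lambda$.

The expected error, averaged over $U$, is at least half of this bound. The same is therefore true for some fixed $U$. Since $N=\mathcal O(R\log P)$, the theorem follows. ■
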